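\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathsf{#1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\title{From Almost Separable to Almost Disjunct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen and Hwang showed that one extra row turns any $2d$-separable matrix into a
$d$-disjunct matrix. We ask how many extra rows are needed, in the worst case, to turn an
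almost $k$-separable matrix with $n$ columns into an almost $d$-disjunct matrix.
We answer this up to a constant factor when $k=\Theta(n^{1-\beta})$ and
$d=\Theta(n^{1-\gamma})$, with $0<\beta\le\gamma<1$, and the two error fractions are
constants, the first sufficiently small. Put $r=\lceil\beta/(\gamma-\beta)\rceil$.
If $r=1$, so that $d=O(k^2/n)$, then one row is still enough. Otherwise the answer is
$\Theta(n^{\min\{1,r\beta\}-\gamma}\log n)$. We also find the order of the number of
columns that must be deleted instead, and extend both results to polynomially small
separability error. As a consequence, any group testing design on which some decoder can
find $k=o(n)$ random defectives has an elementary decoder for $o(k^2/n)$ random defectives.
\end{abstract}

\section{Introduction}

Think of the $n$ columns of a binary matrix as sets of rows. The matrix is
\emph{$k$-separable} if any $k$ columns can be identified from their union. It is
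\emph{$d$-disjunct} if any $d$ columns can be identified in the simplest possible way,
as the only columns contained in their union. In nonadaptive group testing, the first
property says that the defective items can be found, and the second says that they can
be found just by discarding every item that appears in a negative test.

These properties are closer than they look. Chen and Hwang \cite{chen} proved that every
$2d$-separable matrix can be made $d$-disjunct by adding at most one row. Their result
applies to each individual matrix, and so says more than that the smallest matrices of
the two kinds have similar sizes.

Both properties have `almost' versions, in which a small fraction of the sets of columns
are allowed to fail (see Definition \ref{defalmost}). Aldridge, Baldassini and Gunderson
\cite{ABG} showed that almost $k$-separable matrices exist with $O(k\log n)$ rows, and
remarked in closing that the Chen--Hwang theorem has no evident counterpart for them.
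This suggests a quantitative question, which to our knowledge has not been considered:
\emph{how many rows must be added to an arbitrary almost $k$-separable matrix to make it
almost $d$-disjunct?} We can always ignore the given matrix and add $O(d\log n)$ random
rows. The issue is whether the given matrix has to be of any help.

Our main result (Theorem \ref{mainthm}) gives the answer up to a constant factor when
$d\le k$ grow like powers of $n$ with exponents in $(0,1)$. Suppose that both error
fractions are constant, with that for separability sufficiently small, and ignore constant
factors in $k$ and $d$. Then the answer is governed by the least \emph{integer} $r$ such that
\[ (k/d)^r \ge n/k . \]
If $r=1$, that is if $d\le k^2/n$, then a single row suffices. If $r\ge2$, then the
worst case requires
\[ \Theta\left( \min\left\{1,\ \frac1n\Big(\frac nk\Big)^r\right\} d\log n \right) \]
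rows. In particular, the literal analogue of the Chen--Hwang theorem is false: for $k=2d$,
starting again from nothing is order-optimal. The same is true for every such $d$ when
$k\le\sqrt n$. For larger $k$, the exponent of the number of rows can jump several times as $d$
varies (see Table \ref{table}).

The upper bounds come from a structural result, which needs no assumption of polynomial
growth (Theorem \ref{structure}). For every $r$, an almost $k$-separable matrix has
$O((n/k)^r)$ exceptional columns, and the other columns behave as though it took at
least $r$ columns to cover them. The proof uses two tools from percolation theory. The
lower bounds come from matrices with only $O(k\log n)$ rows.

In Section \ref{gtsec} we apply these results to group testing. Comparisons between
decoders are usually made on a particular random design. Here we compare the best decoder
with the simplest one on an arbitrary design.

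\section{Separable and disjunct matrices}

Let $\mat A$ be a binary matrix with columns indexed by $[n]=\{1,\dots,n\}$. We write $S_i$
for the support of column $i$, and call $S(\K)=\bigcup_{i\in\K}S_i$ the \emph{disjunction}
of a set $\K\subseteq[n]$. We say that $\K$ \emph{covers} column $i$ if
$S_i\subseteq S(\K)$. A $k$-set is a set of size $k$.

\begin{definition}\label{defalmost}
A $k$-set is \emph{separated} if no other $k$-set has the same disjunction. The matrix
$\mat A$ is \emph{$\epsilon$-almost $k$-separable} if at most an $\epsilon$ fraction of
the $k$-sets are not separated. It is \emph{$\delta$-almost $d$-disjunct} if at most a
$\delta$ fraction of the $d$-sets $\D$ cover a column outside $\D$.
\end{definition}

Taking $\epsilon=0$ or $\delta=0$ gives the exact notions, for which see Kautz and
Singleton \cite{ks}. An $\epsilon$-almost $k$-disjunct matrix is $\epsilon$-almost
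$k$-separable \cite{ABG}. In the exact case there is the following partial converse, which is
the closest earlier result to ours.

\begin{theorem}[Chen and Hwang {\cite[Theorem 2]{chen}}]
A $2d$-separable matrix can be made $d$-disjunct by adding at most one row.
\end{theorem}

Work on the almost versions has concentrated on how few rows such matrices can have. For
almost separable matrices with $k$ fixed, this goes back to Malyutov \cite{malyutov}. For
$k=\lceil n^{1-\beta}\rceil$ and vanishing error, the bounds of \cite{ABG} have been
superseded by the work of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{coja}, who
found the optimal number of rows to be
\begin{equation}\label{optimal}
 (1+o(1))\max\left\{\frac{\beta}{\ln2},\ \frac{1-\beta}{\ln^22}\right\}k\ln n .
\end{equation}
Almost disjunct matrices have been studied by Macula, Rykov and Yekhanin \cite{macula},
by Mazumdar \cite{mazumdar}, and by D'yachkov, Vorobyev, Polyanskii and Shchukin
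\cite{dyachkov}. The analysis of Johnson, Aldridge and Scarlett \cite{JAS} shows that
$(1+o(1))k\ln n/\ln^22$ rows suffice for almost $k$-disjunctness in the same regime.
So the smallest matrices of the two kinds differ in size by at most a constant factor.
This tells us nothing about converting a given matrix.

We shall need the standard random construction of an almost disjunct matrix (compare
\cite{ABJ}), in the following form.

\begin{lemma}\label{random}
Let $Y$ be a random subset, with any distribution, of a set $I$ of size at most $3n$, and
let $v\ge0$ be an integer. There is a matrix with $\lceil3\ee(v+1)\ln n\rceil$ rows and
column supports $(R_i)_{i\in I}$ such that, except with probability at most
$\Pr(|Y|>v)+3/n^2$,
\begin{equation}\label{uncovered}
 R_i\not\subseteq\bigcup_{j\in Y\setminus\{i\}}R_j\qquad\text{for all } i\in I .
\end{equation}
When \eqref{uncovered} holds, no other subset of $I$ has the same disjunction as $Y$.
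\end{lemma}

\begin{proof}
Let each entry be $1$ independently with probability $1/(v+1)$. For fixed $i$ and $Y$ with
$|Y|\le v$, a given row witnesses \eqref{uncovered} with probability at least
$1/(\ee(v+1))$. So all rows fail with probability at most $n^{-3}$. Now sum over $i$,
average over $Y$, and fix a matrix that does at least as well as the average.

Suppose that \eqref{uncovered} holds and that $Y'$ has the same disjunction as $Y$. The
cases $i\notin Y$ show that $Y'\subseteq Y$, and the cases $i\in Y$ then show that $Y'=Y$.
\end{proof}

\section{Converting almost separable matrices}

We consider two ways of repairing a matrix: adding rows and deleting columns.

\begin{definition}
Let $T=T(n,k,d,\epsilon,\delta)$ be the least number such that every $\epsilon$-almost
$k$-separable matrix with $n$ columns can be made $\delta$-almost $d$-disjunct by adding at
most $T$ rows. Let $U=U(n,k,d,\epsilon,\delta)$ be the least number such that the same can
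always be done by deleting at most $U$ columns, leaving at least $d$.
\end{definition}

Here is our main result. The case described in the introduction is $\alpha=0$.

\begin{theorem}\label{mainthm}
Fix $0\le\alpha<\beta\le\gamma<1$ and $a,\delta\in(0,1)$. Let $k=\Theta(n^{1-\beta})$,
$d=\Theta(n^{1-\gamma})$ and $\epsilon=an^{-\alpha}$, and put
\[ \rho=\frac{\beta-\alpha}{\gamma-\beta},\qquad r=\lceil\rho\rceil,\qquad
   \sigma=\min\{1,\ r\beta-\alpha\}, \]
with $r=\infty$ and $\sigma=1$ if $\gamma=\beta$. If $\rho$ is an integer, suppose also
that $a$ is sufficiently small in terms of the other constants. Then, for $n$ sufficiently large,
\[
 T=\begin{cases}1&\text{if } r=1,\\
   \Theta(n^{\sigma-\gamma}\log n)&\text{if } r\ge2,\end{cases}
 \qquad\text{and}\qquad U=\Theta(n^\sigma).
\]
The lower bounds are attained by matrices with $O(k\log n)$ rows.
\end{theorem}

Table \ref{table} shows an example. Note that when $\rho$ is not an integer we need no
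relation between $a$ and $\delta$. The upper bounds then apply even to a matrix that
separates only one $k$-set in a hundred.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccc}
\hline
Exponent of $d$ & $r$ & Rows to add & Columns to delete\\
\hline
$(0,\,1/2)$ & $1$ & $1$ & $\Theta(n^{1/4})$\\
$(1/2,\,5/8)$ & $2$ & $\Theta(n^{-1/2}d\log n)$ & $\Theta(n^{1/2})$\\
$(5/8,\,2/3)$ & $3$ & $\Theta(n^{-1/4}d\log n)$ & $\Theta(n^{3/4})$\\
$(2/3,\,3/4]$ & $\ge4$ & $\Theta(d\log n)$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{Theorem \ref{mainthm} for $k=\Theta(n^{3/4})$ and constant
$\epsilon,\delta\in(0,1)$.}\label{table}
\end{table}

The upper bounds follow from the next theorem, which is not asymptotic. Its hypothesis on
disjunctions holds for every $\epsilon$-almost $k$-separable matrix.

\begin{theorem}\label{structure}
For each $\epsilon_0\in(0,1)$ there is a constant $C$ with the following property. Suppose
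that the $k$-sets of columns of $\mat A$ have at least $(1-\epsilon)\binom nk$ distinct
disjunctions, and that
\[ \epsilon_*:=\epsilon+\frac{k}{n-k+1}+\ee^{-k/6}\le\epsilon_0 . \]
Then for each integer $r\ge1$ there is a set $E$ of columns, with
\[ |E|\le\epsilon_*\left(\frac{Cn}{k}\right)^r, \]
such that for all $1\le d\le k/C$ the fraction of $d$-sets $\D$ that cover a column outside
$\D\cup E$ is at most
\begin{equation}\label{failure}
 \epsilon_*\,\frac{Cd}{k}+\epsilon_*\,\frac nk\left(\frac{Cd}{k}\right)^r .
\end{equation}
Further, $E$ is preserved by every automorphism of $\mat A$.
\end{theorem}

Here an automorphism is a permutation of the columns that can be undone by permuting the rows.

The case $r=1$ is worth spelling out. Add one row whose ones are in the columns of $E$. A
random $d$-set meets $E$ with probability at most $|E|d/n\le\epsilon_*Cd/k$, and if it
misses $E$ then it covers no column of $E$ in the new matrix. So the new matrix is
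$\delta$-almost $d$-disjunct with
\begin{equation}\label{onerow}
 \delta=3C\epsilon_*\,\frac{nd}{k^2}.
\end{equation}
This also explains why Theorem \ref{mainthm} stops at $\alpha=\beta$. For
$k=\Theta(n^{1-\beta})$ and $\epsilon=O(k/n)$, the bound \eqref{onerow} is $O(d/k)$. So for
any fixed $\delta$, one row suffices with $d$ a constant multiple of $k$, as for Chen and Hwang.

\section{Proof of main result}

We first prove Theorem \ref{structure}. It is easier to work with the random set $X_p$ that
contains each element of $[n]$ independently with probability $p$. An \emph{up-set} is a
family $\F$ of subsets of $[n]$ that is closed under taking supersets, and we write
$\mu_p(\F)=\Pr(X_p\in\F)$. We shall use Harris's inequality \cite{harris}: under a product
measure, two increasing functions, or two decreasing functions, have nonnegative covariance.

The union of independent copies of $X_p$ and $X_{p'}$ can be coupled to lie inside
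$X_{p+p'}$. Taking $\lfloor p/q\rfloor$ independent copies of $X_q$ therefore shows that,
for an up-set $\F$ and $0<q\le p$,
\begin{equation}\label{thin1}
 1-\mu_p(\F)\le(1-\mu_q(\F))^{\lfloor p/q\rfloor}
   \le\exp\big(-\lfloor p/q\rfloor\,\mu_q(\F)\big).
\end{equation}
Since $\lfloor p/q\rfloor\ge p/(2q)$, and $-\ln(1-x)\le3x/2$ for $0\le x\le1/2$, it follows that
\begin{equation}\label{thin2}
 \mu_q(\F)\le3\,\frac qp\,\mu_p(\F)\qquad\text{whenever }\mu_p(\F)\le\frac12 .
\end{equation}

The next lemma improves the power of $q/p$ for rarer events. It is the source of the
integer $r$ in our results. The proof combines the `exponential steepness' inequality of
Grimmett and Piza \cite{GP} with the sprinkling argument of Aizenman, Chayes, Chayes,
Fr\"ohlich and Russo \cite{ACCFR}. Both are short, and we include them.

\begin{lemma}\label{steep}
Let $r\ge1$ be an integer, let $0<q\le p\le1/2$, and let $\F$ be an up-set with
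$\mu_{2p}(\F)\le p^{r-1}/(3r)$. Then
\[ \mu_q(\F)\le\ee\left(\frac qp\right)^r\mu_p(\F). \]
\end{lemma}

\begin{proof}
We may assume that $\F$ is nonempty. Let $H(X)$ be the least number of elements that must
be added to $X$ to give a member of $\F$, and let $\mathcal G$ be the up-set
$\{X:H(X)\le r-1\}$. If $X\in\mathcal G$, then an independent copy of $X_p$ supplies the
missing elements with probability at least $p^{r-1}$. Hence
$\mu_{2p}(\F)\ge p^{r-1}\mu_p(\mathcal G)$, and so $\mu_p(\mathcal G)\le1/(3r)$. For
$0<x\le p$, \eqref{thin2} gives $\mu_x(\mathcal G)\le x/(rp)$, whence
\[ \Ex H(X_x)\ge r\big(1-\mu_x(\mathcal G)\big)\ge r-\frac xp . \]

Adding an element to $X$ lowers $H(X)$ by at most one, so $|X|+H(X)$ is increasing. Using
Harris's inequality, and then the fact that $H$ vanishes on $\F$, we get
\begin{align*}
 x(1-x)\frac{\mathrm d}{\mathrm dx}\mu_x(\F)
   &=\Cov\big(\ind_{\F}(X_x),|X_x|\big)\\
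   &\ge-\Cov\big(\ind_{\F}(X_x),H(X_x)\big)=\mu_x(\F)\,\Ex H(X_x).
\end{align*}
So the derivative of $\ln\mu_x(\F)$ is at least $r/x-1/p$. Integrating from $q$ to $p$
gives the lemma.
\end{proof}

We now bring in the matrix. For $X\subseteq[n]$, put
\[ \Gamma(X)=\{i\in[n]:S_i\subseteq S(X\setminus\{i\})\},\qquad N(X)=|\Gamma(X)| . \]
Both are increasing in $X$. Call $X$ \emph{redundant} if it meets $\Gamma(X)$, and write
$\mathcal R$ for the up-set of redundant sets. The members of $\Gamma(X)$ are the `masked'
or `disguised' items familiar from converse bounds in group testing \cite{ABJ,coja}. The
following is our only use of separability.

\begin{lemma}\label{redundant}
If the $k$-sets have at least $(1-\epsilon)\binom nk$ distinct disjunctions, then the
fraction of $k$-sets that are redundant is at most $\epsilon+k/(n-k+1)$.
\end{lemma}

\begin{proof}
The disjunction of a redundant $k$-set is also the disjunction of a $(k-1)$-set. So at
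least $(1-\epsilon)\binom nk-\binom n{k-1}$ of the $k$-sets are not redundant.
\end{proof}

We would like to apply Lemma \ref{steep} to each of the events $i\in\Gamma(X)$ and take a
union bound. This fails as it stands, because rare sets that cover very many columns can
dominate the sum. For example, the matrix may have about $\epsilon n/k$ all-one columns.
The main step is to discard such sets while keeping the events increasing.

\begin{lemma}\label{keylem}
Let $0<p\le1/5$, and suppose that $\eta:=\mu_{5p}(\mathcal R)\le1/8$. For each integer
$r\ge1$ there is a set $E\subseteq[n]$, preserved by the automorphisms of $\mat A$, such that
$|E|\le12r\eta p^{-r}$ and, for all $0<q\le p$,
\[ \Pr\big(\Gamma(X_q)\not\subseteq E\big)
   \le6\eta\,\frac qp+\frac{11\eta}{p}\left(\frac qp\right)^r . \]
\end{lemma}

\begin{proof}
If a set $X'$ meets $\Gamma(X)$, then $X\cup X'$ is redundant. Take $X$ and $X'$ to be
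independent copies of $X_{4p}$ and $X_p$. Since $1-(1-p)^N\ge\frac12\min\{1,pN\}$, we get
\begin{equation}\label{truncated}
 \Ex\min\{1,\ pN(X_{4p})\}\le2\eta .
\end{equation}

Call $X$ \emph{light} if $pN(X)\le1$; this is a decreasing property. Call $M$ \emph{tame}
if $M\cup X_{2p}$ is light with probability at least $1/2$. The sets that are not tame form
an up-set $\mathcal W$, and by \eqref{truncated},
\[ \mu_{2p}(\mathcal W)\le2\,\Pr(X_{4p}\text{ is not light})\le4\eta\le\frac12 . \]
So \eqref{thin2} gives
\begin{equation}\label{wild}
 \mu_q(\mathcal W)\le6\eta\,\frac qp .
\end{equation}

For each column $i$, let $\F_i$ be the up-set of all sets that contain some tame $M$ with
$i\in\Gamma(M)$. We claim that
\begin{equation}\label{half}
 \Pr(X_{2p}\in\F_i\text{ and }X_{2p}\text{ is light})\ge\frac12\,\mu_{2p}(\F_i).
\end{equation}
To see this, list the tame sets $M$ with $i\in\Gamma(M)$ as $M_1,M_2,\dots$, and split the
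event $X_{2p}\in\F_i$ according to the first $M_j$ contained in $X_{2p}$. Conditional on
$M_j\subseteq X_{2p}$, the other elements are still independent, and $X_{2p}$ is light with
probability at least $1/2$, because $M_j$ is tame. Being light and containing none of
$M_1,\dots,M_{j-1}$ are both decreasing events. By Harris's inequality, conditioning also on
the second of them leaves the probability of the first at least $1/2$. Summing over $j$
proves \eqref{half}.

If $X\in\F_i$, then $i\in\Gamma(X)$. So \eqref{half} and \eqref{truncated} give
\begin{equation}\label{budget}
 \sum_{i=1}^n\mu_{2p}(\F_i)
   \le2\,\Ex\big[N(X_{2p})\,\ind\{X_{2p}\text{ is light}\}\big]\le\frac{4\eta}{p}.
\end{equation}
Now define
\[ E=\left\{i:\mu_{2p}(\F_i)>\frac{p^{r-1}}{3r}\right\}. \]
This set is preserved by automorphisms, and $|E|\le12r\eta p^{-r}$ by \eqref{budget}. For
the other columns, Lemma \ref{steep} and \eqref{budget} give
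\begin{equation}\label{ordinary}
 \sum_{i\notin E}\mu_q(\F_i)\le\ee\left(\frac qp\right)^r\frac{4\eta}{p}.
\end{equation}
Finally, if $\Gamma(X_q)$ contains some $i\notin E$, then either $X_q\in\mathcal W$, or
$X_q$ is tame and so lies in $\F_i$. Adding \eqref{wild} and \eqref{ordinary} completes the proof.
\end{proof}

It remains to pass to sets of a fixed size.

\begin{proof}[Proof of Theorem \ref{structure}]
The fraction of $j$-sets that lie in a given up-set is nondecreasing in $j$. The Chernoff
bound gives $\Pr(|X_{k/(2n)}|>k)\le\ee^{-k/6}$, so Lemma \ref{redundant} implies that
$\mu_{k/(2n)}(\mathcal R)\le\epsilon_*$. Put
\[ h=\lceil-8\ln(1-\epsilon_0)\rceil,\qquad p=\frac{k}{10hn}. \]
By \eqref{thin1},
\[ \eta=\mu_{5p}(\mathcal R)\le\frac{-\ln(1-\epsilon_*)}{h}
   \le\min\left\{\frac18,\ \frac{\epsilon_*}{1-\epsilon_0}\right\}. \]
Let $E$ be the set given by Lemma \ref{keylem}.

For $1\le d\le k/(20h)$, take $q=2d/n\le p$. Chebyshev's inequality gives
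$\Pr(|X_q|<d)\le2d/(d+1)^2\le1/2$. The event $\Gamma(X)\not\subseteq E$ is increasing, so
its probability for a uniformly random $d$-set is at most twice its probability for $X_q$.
A set $\D$ that covers a column outside $\D\cup E$ has $\Gamma(\D)\not\subseteq E$. Both
bounds now follow from Lemma \ref{keylem}, on using $r\le2^r$ and taking $C$ large in terms
of $\epsilon_0$.
\end{proof}

The idea for the lower bounds is easiest to see when $r\ge2$ and $\sigma<1$. We take many
disjoint groups of $r$ columns. In each group, one column, the centre, is covered by the
other $r-1$ together. A $k$-set is separated unless it contains a whole group, so we can
afford about $\epsilon(n/k)^r$ groups. A random $d$-set then covers about
\[ \epsilon\Big(\frac nk\Big)^r\Big(\frac dn\Big)^{r-1}
   =\epsilon\,\frac nk\Big(\frac dk\Big)^{r-1} \]
centres, which is a positive power of $n$ by the choice of $r$. We cannot predict which
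centres these will be, so the new rows must solve a group testing problem on all the
centres. When $\sigma=1$ there may not be enough columns for this, and the groups have to
overlap. Appendix \ref{applower} deals with both cases together, proving the following.

\begin{lemma}\label{lowerlem}
In the setting of Theorem \ref{mainthm}, with $r\ge2$ and $n$ large, there is an
$\epsilon$-almost $k$-separable matrix with $O(k\log n)$ rows such that making it
$\delta$-almost $d$-disjunct by adding rows requires $\Omega(n^{\sigma-\gamma}\log n)$ rows,
and doing so by deleting columns requires $\Omega(n^\sigma)$ deletions.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{mainthm}]
We begin with the upper bounds. We claim that there is a set $E$ of $O(n^\sigma)$ columns
such that at most a $\delta/2$ fraction of the $d$-sets $\D$ cover a column outside
$\D\cup E$. If $\sigma=1$, take $E=[n]$. Otherwise $\gamma>\beta$, and we apply Theorem
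\ref{structure}, noting that $\epsilon_*=(1+o(1))\epsilon$ because $\alpha<\beta$. The size
of $E$ is then $O(n^{r\beta-\alpha})$, and \eqref{failure} is
\[ o(1)+O\big(a\,n^{\beta-\alpha-r(\gamma-\beta)}\big). \]
If $\rho$ is not an integer, this is $o(1)$. If $\rho$ is an integer and $a\le1/4$, we may
take $\epsilon_0=1/2$, and the bound is $o(1)+O(a)$ with a constant independent of $a$. So in
either case we may assume that \eqref{failure} is at most $\delta/2$, even with $2d$ in
place of $d$. This proves the claim.

If $r=1$, add one row with its ones in $E$. A random $d$-set meets $E$ with probability
$O(n^{\beta-\alpha-\gamma})=o(1)$, so the new matrix is $\delta$-almost $d$-disjunct.

If $r\ge2$, then $\gamma<2\beta-\alpha$, so $\sigma>\gamma$. Apply Lemma \ref{random} with
$I=E$, with $Y=\D\cap E$ for a random $d$-set $\D$, and with
$v=\lceil4|E|d/(\delta n)\rceil$. Add the resulting $O(n^{\sigma-\gamma}\log n)$ rows, with
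zeros outside $E$. By Markov's inequality, $\D$ now covers a column of $E\setminus\D$ with
probability at most $\delta/4+3/n^2$. Again the new matrix is $\delta$-almost $d$-disjunct.

The bound $U=O(n^\sigma)$ is trivial if $\sigma=1$. Otherwise we delete $E$, which has size
$o(n)$. A random $2d$-set contains at least $d$ columns outside $E$ with probability
$1-o(1)$, and $d$ of these chosen at random form a uniformly random $d$-subset $\D$ of
$[n]\setminus E$. The proof of Theorem \ref{structure} bounds the probability of the
increasing event $\Gamma(X)\not\subseteq E$ for the $2d$-set by $\delta/2$. So
$\Gamma(\D)\not\subseteq E$ with probability at most $\delta/2+o(1)$, as required.

For $r\ge2$, the lower bounds are Lemma \ref{lowerlem}. For $r=1$, take
$g=\lfloor\epsilon n/(2k)\rfloor=\Theta(n^\sigma)$ zero columns. Let $I$ be the set of other
columns, and fill these in using Lemma \ref{random}, with $v=k$ and $Y=\K\cap I$ for a random
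$k$-set $\K$. If $\K\subseteq I$ and \eqref{uncovered} holds, then $\K$ is separated. This
fails with probability at most $\epsilon/2+3/n^2\le\epsilon$. But a zero column is covered by
every set. So at least one row must be added, and deleting fewer than $g$ columns is not enough.
\end{proof}

\section{Simple decoding for nonadaptive group testing}\label{gtsec}

In nonadaptive group testing, the columns of $\mat A$ are items and the rows are tests. The
defective set $\K$ is uniformly random among sets of a known size, and a decoder must find
it from the set $S(\K)$ of positive tests. The \texttt{COMP} decoder (see \cite{ABJ})
returns all items that appear in no negative test. Its error probability with $d$
defectives is at most $\delta$ exactly when $\mat A$ is $\delta$-almost $d$-disjunct.

Sets that are decoded correctly have distinct disjunctions. So Theorem \ref{structure}
applies to any design on which any decoder succeeds, however slow that decoder may be.

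\begin{corollary}
Let $k=o(n)$ and $1\le d=o(k^2/n)$. Consider any sequence of designs on which some decoder
finds $k$ defectives with probability bounded away from zero. Then each design has a set
$E$ of $O(n/k)$ items such that running \texttt{COMP}, and removing $E$ from its output,
finds $d$ defectives with probability $1-o(1)$.
\end{corollary}

\begin{proof}
Take $r=1$ in Theorem \ref{structure}. The output is correct unless the defective set $\D$
meets $E$ or covers a column outside $\D\cup E$. As in \eqref{onerow}, this has
probability $O(nd/k^2)$.
\end{proof}

Many algebraic designs are \emph{transitive}, in that any column can be mapped to any other
by an automorphism. The Kautz--Singleton matrices \cite{ks} built from linear codes are
examples. For these, no repair is needed over a wider range of $d$.

\begin{corollary}\label{transitive}
Fix $\epsilon<1$ and $\beta\in(0,1/2)$, and let $k=\Theta(n^{1-\beta})$ and
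$r=\lceil1/\beta\rceil-1$. Then every transitive $\epsilon$-almost $k$-separable matrix is
$o(1)$-almost $d$-disjunct for $1\le d=o\big(k\,(k/n)^{1/r}\big)$.
\end{corollary}

\begin{proof}
Since $r\beta<1$, the set $E$ of Theorem \ref{structure} has size $o(n)$. It is preserved by
all automorphisms, so it is empty. For these $d$, \eqref{failure} is $o(1)$.
\end{proof}

One might hope that the matrices that are hard to repair are all wasteful, and that a
design of optimal rate would behave better. In the range where the exponent jumps, this is not so.

\begin{theorem}\label{ratethm}
In the setting of Theorem \ref{mainthm}, suppose that $\alpha=0$, $r\ge2$ and $\sigma<1$. If
there are $o(1)$-almost $k$-separable matrices with $n$ columns and $m_0$ rows, then the
lower bounds on $T$ and $U$ are attained by $\epsilon$-almost $k$-separable matrices with
$m_0+o(k)$ rows.
\end{theorem}

In particular, for $k=\lceil n^{1-\beta}\rceil$ they are attained with the number of rows in
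\eqref{optimal}. The proof is in Appendix \ref{apprate}.

\section{Conclusions and further work}

When $k$ and $d$ grow polynomially, we have found the order of the number of rows that must
be added, or columns deleted, to pass from almost $k$-separability to almost
$d$-disjunctness. With small constant error fractions, the single row of Chen and Hwang is enough
up to $d$ of order $k^2/n$, and for no larger exponent.

Some questions remain. When $\rho$ is an integer we assumed that $a$ is small, and we have
not found the exact tradeoff between $a$ and $\delta$ at these critical points. Our lower
bounds use columns of several different types, so we do not know whether Corollary
\ref{transitive} is sharp. We have not given an efficient way to find the exceptional set
$E$ from the matrix. Finally, one can ask the same question with \texttt{COMP} replaced by
a stronger decoder, such as the \texttt{DD} algorithm of \cite{ABJ}.

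\appendix

\section{Matrices that are hard to repair}\label{applower}

Here we prove Lemma \ref{lowerlem}. Throughout, $n$ is large, $p=k/n$ and $q=d/n$.

Put $s=\min\{r,\lceil(1+\alpha)/\beta\rceil\}-1$. Then $s\ge1$, and
\begin{equation}\label{params}
 \sigma=\min\{1,(s+1)\beta-\alpha\},\qquad s\beta-\alpha<1,\qquad
 s(\gamma-\beta)<\beta-\alpha .
\end{equation}
Recall also that $\sigma>\gamma$. Let
\[ b=\begin{cases}1&\text{if }s=1,\\
     \lfloor n^{(s+1)\beta-\alpha-\sigma}\rfloor&\text{if }s\ge2,\end{cases}
   \qquad g=b\left\lfloor\frac{cn^\sigma}{b}\right\rfloor , \]
where $c>0$ is a small constant. By \eqref{params}, $1\le b=o(n^\beta)$. Hence $bq=o(1)$ and
$g\sim cn^\sigma$. Since $gb\le cn^{(s+1)\beta-\alpha}$, we can choose $c$ so that
\begin{equation}\label{choosec}
 (s+1)g\le\frac n2,\qquad3gb\,p^{s+1}\le\frac\epsilon2 .
\end{equation}
The quantity $gbq^s$ has order $n^{\sigma-\gamma}$ if $s=1$, and order
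$n^{\beta-\alpha-s(\gamma-\beta)}$ if $s\ge2$. Both exponents are positive, so we can fix
$\tau\in(0,\gamma)$ with
\begin{equation}\label{choosetau}
 n^{-\tau}gbq^s\to\infty .
\end{equation}

We first define a sparse matrix $\mat B$. It has $g/b$ disjoint \emph{blocks}, each
consisting of $b$ columns called \emph{centres} and $b$ columns called \emph{hubs}. Each
centre has $s-1$ further columns of its own, called its \emph{leaves}. This accounts for
$(s+1)g$ columns, and the rest are \emph{fillers}. The rows, described by the positions of
their ones, are as follows:
\begin{itemize}
\item for each column that is not a centre, a row containing only that column;
\item for each leaf, a row containing that leaf and its centre;
\item for each block, a row containing all its centres and hubs.
\end{itemize}
There are at most $3n$ rows, and each column has at most $s+1$ ones.

A \emph{trigger} for a centre $z$ is an $s$-set made up of the leaves of $z$ and one hub
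from its block. There are $gb$ distinct triggers, and each covers its centre.

Given a set $\K$, call a centre \emph{hidden} if all its leaves lie in $\K$. (When $s=1$,
every centre is hidden.) Call $\K$ \emph{bad} if it contains a hidden centre $z$ whose block
has another column that either belongs to $\K$ or is a hidden centre.

\begin{lemma}\label{bad}
A random $k$-set is bad with probability at most $\epsilon/2$. If a set $\K$ of any size is
not bad, and $S(\L)=S(\K)$ in $\mat B$, then $\K\subseteq\L$.
\end{lemma}

\begin{proof}
A random $k$-set contains $j$ given columns with probability at most $p^j$. So the
probability that it is bad is at most
\[ g\big((2b-1)p^{s+1}+(b-1)p^{2s-1}\big)\le3gb\,p^{s+1}, \]
since either $s\ge2$ or $b=1$. Now use \eqref{choosec}.

Suppose that $S(\L)=S(\K)$. The rows of the first kind show that $\K$ and $\L$ agree on all
columns other than centres. A centre that is not hidden has a leaf outside both sets, and
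the row it shares with this leaf shows that $\K$ and $\L$ agree on it too. Finally, let
$z\in\K$ be a hidden centre. The row of its block lies in $S(\L)$, so $\L$ contains some
column $z'$ of that block. By what we have shown, $z'$ either belongs to $\K$ or is a hidden
centre. As $\K$ is not bad, $z'=z$.
\end{proof}

Next we show that triggers are hard to avoid.

\begin{lemma}\label{trigger}
Let $\mathcal P$ be a family of at least $n^{-\tau}gb$ triggers, all contained in a set $I$
of at least $n/2$ columns, and let $d/2\le d'\le d$. Then a uniformly random $d'$-subset of
$I$ contains a member of $\mathcal P$ with probability $1-o(1)$, uniformly in $\mathcal P$,
$I$ and $d'$.
\end{lemma}

\begin{proof}
Put $q'=d'/|I|=\Theta(q)$, and let $W$ be the number of members of $\mathcal P$ contained in
the random set. Then $\Ex W=(1+o(1))|\mathcal P|(q')^s\to\infty$, by \eqref{choosetau}. For
two disjoint triggers, the events of being contained in the random set are negatively
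correlated. A given trigger meets at most $2(b-1)$ others, namely those with the same centre
or the same hub. Each of these needs at least one more column, and so has conditional
probability at most $q'$. Hence
\[ \operatorname{Var}W\le(1+2bq')\,\Ex W=(1+o(1))\,\Ex W , \]
and Chebyshev's inequality gives the result.
\end{proof}

\begin{lemma}\label{repair}
Let $\mat A$ be any matrix on these $n$ columns in which every trigger covers its centre,
and put $u=gd/n$. Suppose that we either add at most $\frac\tau4u\log_2n$ rows or delete at
most $g/2$ columns. Then a $1-o(1)$ fraction of the $d$-sets $\D$ in the resulting matrix
cover a column outside $\D$.
\end{lemma}

\begin{proof}
Note that $u=\Theta(n^{\sigma-\gamma})\to\infty$, that $u\le d/4$ by \eqref{choosec}, and that
$u=o(gn^{-\tau})$ because $\tau<\gamma$. Let $\D$ be a random $d$-set of columns of the
resulting matrix, and let $\D_0$ be the set of centres in $\D$. Given $\D_0$, the rest of
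$\D$ is a uniformly random set of $d-|\D_0|$ columns that are not centres.

Suppose first that $t\le\frac\tau4u\log_2n$ rows are added. By Chebyshev's inequality,
$u/2\le|\D_0|\le2u$ with probability $1-o(1)$. Let $V$ be the set of centres that $\D_0$
covers in the matrix formed by the new rows alone. Then $\D_0\subseteq V$, and $V$ has at
most $2^t$ possible values. Given that $|\D_0|=j$, the probability that $\D_0$ lies in a
fixed set of at most $2gn^{-\tau}$ centres is at most $(2n^{-\tau})^j$. Therefore
\[ \Pr\big(|V|\le2gn^{-\tau},\ |\D_0|\ge u/2\big)\le2^t(2n^{-\tau})^{u/2}
   \le(2n^{-\tau/2})^{u/2}=o(1). \]
So with probability $1-o(1)$ we have both $|\D_0|\le d/2$ and
$|V\setminus\D_0|\ge gn^{-\tau}$. Condition on such a $\D_0$, which determines $V$, and apply
Lemma \ref{trigger} to the triggers of the centres in $V\setminus\D_0$. With probability
$1-o(1)$, the set $\D$ contains one of them. The corresponding centre is outside $\D$, and is
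covered by $\D$ in both the old rows and the new.

Suppose instead that at most $g/2$ columns are deleted. Each column belongs to, or is the
centre of, at most $b$ triggers. So at least $gb/2$ triggers survive along with their
centres. Now $\Ex|\D_0|\le8u/7$, so $|\D_0|\le2u=o(g)$ with probability $1-o(1)$. In that
case at least $gb/4$ of the surviving triggers have their centres outside $\D_0$, and Lemma
\ref{trigger} applies to these.
\end{proof}

To finish, we reduce the number of rows by composing two matrices, in the manner of Kautz
and Singleton \cite{ks}.

\begin{proof}[Proof of Lemma \ref{lowerlem}]
Write $S_i$ for the column supports of $\mat B$. Apply Lemma \ref{random} with $I$ the set
of rows of $\mat B$, with $Y=S(\K)$ for a random $k$-set $\K$, and with $v=(s+1)k$. Let
$\mat A$ be the matrix whose $i$th column has support $\bigcup_{j\in S_i}R_j$. It has
$O(k\log n)$ rows.

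When \eqref{uncovered} holds, any set with the same disjunction as $\K$ in $\mat A$ also has
the same disjunction as $\K$ in $\mat B$. So by Lemma \ref{bad}, $\K$ is separated in
$\mat A$ except with probability at most $\epsilon/2+3/n^2\le\epsilon$. Every trigger still
covers its centre in $\mat A$, so Lemma \ref{repair} gives both lower bounds.
\end{proof}

\section{Examples with optimal rate}\label{apprate}

\begin{proof}[Proof of Theorem \ref{ratethm}]
We keep the notation of Appendix \ref{applower}. Let $G$ be the set of columns of $\mat B$
that are not fillers, and let $\K$ be a random $k$-set. The mean of $|\K\cap G|$ is
$|G|p=\Theta(n^{\sigma-\beta})$, which tends to infinity, so $|\K\cap G|\le2|G|p$ with
probability $1-o(1)$. Set the fillers of $\mat B$ to zero, and compose as in the proof of
Lemma \ref{lowerlem}, now with $Y=S(\K\cap G)$ and $v=\lceil2(s+1)|G|p\rceil$. This gives a
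matrix $\mat A_1$ with $O(n^{\sigma-\beta}\log n)=o(k)$ rows.

Let $\mat A_0$ be an $o(1)$-almost $k$-separable matrix with $m_0$ rows. Form $\mat A$ by
setting the columns of $\mat A_0$ in $G$ to zero and placing the result above $\mat A_1$.
Every trigger covers its centre in $\mat A$, so Lemma \ref{repair} applies. It remains to
check that $\mat A$ is $\epsilon$-almost $k$-separable.

By Lemmas \ref{random}, \ref{redundant} and \ref{bad}, with probability at least
$1-\epsilon/2-o(1)$ the set $\K$ is not bad, \eqref{uncovered} holds, and $\K$ is separated
and not redundant in $\mat A_0$. Take such a $\K$, and let $\L$ be a $k$-set with the same
disjunction in $\mat A$. The rows of $\mat A_1$ show that $\K\cap G$ and $\L\cap G$ have the
same disjunction in $\mat B$, so $\K\cap G\subseteq\L$ by Lemma \ref{bad}. Hence
\[ \L'=(\L\setminus G)\cup(\K\cap G) \]
is a subset of $\L$. The other rows of $\mat A$ show that $\L'$ has the same disjunction as
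$\K$ in $\mat A_0$.

If $\L'$ had an element outside $\K$, we could add elements of $\K$ to it to get a second
$k$-set with this disjunction, although $\K$ is separated. So $\L'\subseteq\K$, and since
$\K$ is not redundant, $\L'=\K$. Thus $\K\subseteq\L$, and so $\L=\K$.
\end{proof}

\end{document}
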